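# Quantifying how far missing covariates can mimic weak biotic interactions on a known metanetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

Species may co-occur because they interact, or because they respond to a variable that nobody measured. The ELGRIN model of Ohlmann et al. uses a known interaction network to separate interactions from the measured environment. How much protection this network gives against missing covariates has remained unquantified.

Here, we compare an ELGRIN (Ising) distribution with the best model in which species do not interact and respond linearly, through a logit or probit link, to $r$ missing covariates. The distribution of these covariates and the species' coefficients are unrestricted. We assume bounded species fields, and a total interaction strength per species below a threshold that does not depend on the number $N$ of species.

We prove that the share of the co-occurrence signal that such a model can explain is at most a constant times the share of the $r$ largest squared eigenvalues in the network's spectrum. For the logit link, a construction attains this bound up to a constant: on every network for at least one sign of the interactions, and on bipartite networks for both signs. On networks of bounded degree without isolated species, the logit share is of order $r/N$, however faint the interactions.

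Below a second threshold on interaction strength, which depends on $N$, we determine the order of the logit share for every network and each sign. For $k$ equal, fully connected guilds, it is $\min(1,r/k)$ under mutualism but only $r/N$ under competition.

## Introduction

Missing covariates are a standing objection to any reading of co-occurrence data in terms of interactions (Zurell et al., 2018; Blanchet et al., 2020). Joint species distribution models represent them by a few latent factors (Ovaskainen et al., 2017). Ohlmann et al. (2021) took another route with ELGRIN, a Markov random field whose dependencies follow a known metanetwork. They characterised its identifiable parameters in the absence of covariates. They also suggested that its site intercept should absorb most of the effect of missing covariates, while warning that species-specific effects could remain. This raises a question about the limits of the whole approach. When species do interact along the metanetwork, how much of the resulting signal could $r$ missing covariates explain instead?

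Part of the answer is classical. A Gaussian integral turns any Ising model into a logistic latent variable model with at most $N-1$ factors (Kruis and Maris, 2016; Epskamp et al., 2018). Truncating the spectrum, as in Eckart and Young (1936), gives approximations with fewer factors (Marsman et al., 2015). These constructions use a very particular latent distribution, and leave open that another one does far better.

Results in the opposite direction cover other situations. Chen et al. (2016) and Nussbaum and Giesen (2019) separate sparse interactions from latent factors that are conditionally Gaussian. Holland and Rosenbaum (1986) obtain distribution-free constraints for a single factor. Austin (2020) and Eldan (2020) study decompositions into nearly independent components, whose complexity is measured by entropy and not by dimension. To our knowledge, no earlier result determines the share of a weak interaction signal that several unrestricted factors can explain. Counting parameters cannot do so, because the latent distribution has infinitely many.

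In this article, we bound this share for weak interactions and give matching constructions, with constants that depend neither on the network, nor on $N$, nor on $r$. We first define the competing models, then state the results and apply them to typical network structures. All proofs are in Appendix S1.

## Material and methods

### Species data and the ELGRIN distribution

At a given site, we write $s_i=1$ if species $i\in\{1,\dots,N\}$ is present and $s_i=-1$ otherwise. We consider the distribution

$$P(s)\propto\exp\Big(h^\top s+\tfrac12\,s^\top Js\Big),\tag{1}$$

where $J\ne0$ is symmetric with zero diagonal. Let $A$ be the adjacency matrix of the metanetwork. Expanding the co-presence and co-absence indicators shows that ELGRIN at site $l$ is the case

$$J=\frac{\beta_{l,co\text{-}pres}+\beta_{l,co\text{-}abs}}4\,A,\qquad h_i=\frac{\alpha_{i,l}}2+\frac{\beta_{l,co\text{-}pres}-\beta_{l,co\text{-}abs}}4\,\deg(i),$$

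where $\alpha_{i,l}$ gathers the intercepts and the measured environment. We speak of mutualism when the coefficient of $A$ is positive and of competition when it is negative. A general $J$ also covers weighted and signed networks.

We fix $H>0$ and work under the assumption

$$\max_i|h_i|\le H,\qquad \kappa:=\max_i\sum_j|J_{ij}|\le\kappa_0(H),\tag{A}$$

where $\kappa_0(H)>0$ is provided by Theorem 1. The letters $c,C$ denote positive constants that depend only on $H$, and $\asymp$ denotes equality up to such constants.

### Models with missing covariates and no interaction

**Model description.** Let $F$ be the logistic or the standard normal distribution function (logit or probit link). For $1\le r\le N$, let $\mathcal Q_r$ be the set of distributions

$$Q(s)=\mathbb E\prod_{i=1}^NF(s_i\eta_i),\qquad \eta=a+BU.\tag{2}$$

The intercepts $a\in\mathbb R^N$, the loadings $B\in\mathbb R^{N\times r}$ and the distribution of $U\in\mathbb R^r$ are arbitrary. For instance, ELGRIN without interactions, with a random site intercept and bell-shaped responses to $q$ missing gradients, belongs to $\mathcal Q_{2q+1}$. Measured covariates are absorbed in $a$.

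Let $P_0$ be the product of the marginals of $P$, and let $D$ be the Kullback–Leibler divergence. We call $D(P\|P_0)$ the co-occurrence signal. The best gain in expected log-likelihood offered by missing covariates, and the share of the signal it represents, are

$$G_r=\sup_{Q\in\mathcal Q_r}\mathbb E_P\log\frac{Q(s)}{P_0(s)},\qquad \rho_r=\frac{G_r}{D(P\|P_0)}\in[0,1].$$

**Model interpretation.** We have

$$\inf_{Q\in\mathcal Q_r}D(P\|Q)=(1-\rho_r)\,D(P\|P_0).$$

Suppose that many independent sites share the same distribution, and consider tests that recognise $P$ with probability tending to one. The quantity above is the best exponential rate at which they can avoid false detections, uniformly over $\mathcal Q_r$ (Stein's lemma and Sanov's theorem; Cover and Thomas, 2006, Chapter 11). Thus $\rho_r$ is the fraction of the evidence for interactions that every method loses by allowing for $r$ missing covariates.

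### Three network indices

Let $J_i$ be the $i$th row of $J$, so that $\|J\|_F^2=\sum_i\|J_i\|^2$. We use three indices:

- $\Lambda_r$ is the sum of the $r$ largest squared eigenvalues of $J$.
- $\Lambda_r^+$ is the sum of the squares of its $r$ largest positive eigenvalues (all of them if there are fewer).
- $\Delta_r$ is the sum of the $r$ largest values of $\|J_i\|^2$.

Clearly $\Lambda_r^+\le\Lambda_r$. Also $\Delta_r\le\Lambda_r$, because the $\|J_i\|^2$ are the diagonal entries of $J^2$. In ELGRIN, $\Delta_r/\|J\|_F^2$ is the share of the total degree held by the $r$ most connected species.

## Results

### Weak interactions on an arbitrary network

**Theorem 1 (Share explained by missing covariates).** *For every $H>0$ there is $\kappa_0(H)>0$ such that, under (A) and for all $1\le r\le N$, we have $D(P\|P_0)\asymp\|J\|_F^2$ and:*

*(a) for the logit and probit links,*
$$\rho_r\le C\,\frac{\Lambda_r}{\|J\|_F^2};$$

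*(b) for the logit link,*
$$\rho_r\ge c\,\frac{\Lambda_r^++\Delta_r}{\|J\|_F^2}.$$

Part (a) is the main result. It gives a lower bound on the divergence from $P$ to every model (2). Part (b) comes from two constructions, in which the covariates follow either the leading eigenvectors of the network or the presences of its most connected species.

**Corollary 1 (Sharpness).** *Assume (A) and take the logit link.*

1. *For every network, the larger of the two shares obtained with $J$ and $-J$ is of order $\Lambda_r/\|J\|_F^2$.*
2. *If the network is bipartite, then $\rho_r\asymp\Lambda_r/\|J\|_F^2$ for each sign.*
3. *If $J$ is proportional to $A$ and all degrees lie between $1$ and $d$, then $c\,r/N\le\rho_r\le C\,d^2r/N$.*

*Proof.* We have $\Lambda_r^+(J)+\Lambda_r^+(-J)\ge\Lambda_r$, and the two terms are equal on a bipartite network. For the last point, $\Delta_r\ge(r/N)\|J\|_F^2$, the eigenvalues of $A$ lie in $[-d,d]$, and $\|A\|_F^2\ge N$. ∎

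On the networks of point 3, explaining even half of the signal requires $r\ge cN/d^2$. For bounded $d$, the classical representation with $N-1$ factors is therefore optimal up to a constant, among all latent distributions.

### Mutualism versus competition

Theorem 1 leaves a gap when large negative eigenvalues dominate the spectrum, as in a dense guild of competitors. For fainter interactions we close it.

**Theorem 2 (Each sign separately).** *There is $\kappa_1(H,N)\in(0,\kappa_0(H)]$ such that, if $\max_i|h_i|\le H$ and $\kappa\le\kappa_1(H,N)$, then for the logit link and all $1\le r\le N$,*
$$\rho_r\asymp\frac{\Lambda_r^++\Delta_r}{\|J\|_F^2}.$$
*The constants in $\asymp$ depend only on $H$. The upper bound also holds for the probit link.*

### Application to typical metanetworks

Table 1 follows by inserting the degrees and eigenvalues of each network in the theorems. For the nested network, it suffices that the largest eigenvalue is at least the mean degree.

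| Metanetwork | Mutualism | Competition |
|---|---|---|
| Bounded degree, no isolated species | $r/N$ | $r/N$ |
| Connected bipartite $d$-regular, eigenvalues other than $\pm d$ at most $2\sqrt d$ in modulus | $(d+r)/N$ | $(d+r)/N$ |
| $k$ equal complete bipartite modules | $\min(1,r/k)$ | $\min(1,r/k)$ |
| Nested bipartite with equal sides ($i$ linked to $j$ when $i\le j$) | $1$ | $1$ |
| $k$ equal, fully connected guilds | $\min(1,r/k)$ | $r/N$ † |

**Table 1.** Order of $\rho_r$ for the logit link under (A). In the first row, the constants also depend on the degree bound. The entry marked † requires $\kappa\le\kappa_1(H,N)$.

## Discussion

Under (A), whether a metanetwork protects against missing covariates depends on its structure. In sparse or well-mixed networks with even degrees, a few missing gradients explain little of the signal, whatever their distribution and however strongly species respond to them. In a nested network, a single covariate already explains a fixed share.

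In ELGRIN, the ratio $\Lambda_r/\|J\|_F^2$ is the same at all sites. By additivity of the divergence, Theorem 1(a) thus extends to a survey of independent sites satisfying (A), with site-specific fields and interaction strengths. It holds even if the competing model may change all its parameters from site to site.

Some restriction on interaction strength is necessary. Take $h=0$ and $J=bA$ on a cycle, and let $b\to\infty$. Then $P$ concentrates equally on the full and the empty communities, which a two-valued site intercept reproduces in the limit. Hence $\rho_1\to1$, although $\Lambda_1/\|J\|_F^2=2/N$.

Our results have three limits. First, the constants are not optimised, and we do not claim that (A) holds in the Alpine data of Ohlmann et al. (2021). Second, we compare interactions with missing covariates, and do not study estimation when both act together. Third, we do not know whether the threshold in Theorem 2 can be made independent of $N$.

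---

# Appendix S1

## S.1 Notation and standard inequalities

We take $\kappa_0\le1/4$ and decrease it finitely many times. The operator norms of $J$ and of $(|J_{ij}|)$ are at most $\kappa$. We set

$$m=\mathbb E_Ps,\qquad\tilde s=s-m,\qquad\pi_i(s)=\mathbb E_P[s_i\mid s_{-i}]=\tanh\big(h_i+(Js)_i\big),$$

so that $|\pi_i-m_i|\le2\kappa$. Let $s^{j,\pm}$ be $s$ with its $j$th coordinate set to $\pm1$. We write $\partial_jf=\frac12[f(s^{j,+})-f(s^{j,-})]$ and $|\nabla f|^2=\sum_j(\partial_jf)^2$. For matrices, $\langle K,M\rangle=\sum_{i,j}K_{ij}M_{ij}$. A $\theta$-random subset contains each element independently with probability $\theta$.

We use two published results. First, under (A), $P$ satisfies a logarithmic Sobolev inequality and the associated moment bounds, with a constant depending only on $H$ (Götze et al., 2019, Proposition 1.1). Consequently, for every $f$ and $x>0$,

$$\operatorname{Var}_Pf\le C\,\mathbb E_P|\nabla f|^2,\qquad P(f-\mathbb E_Pf\ge x)\le2\exp\Big(-\frac{c\,x^2}{\max_s|\nabla f|^2}\Big).\tag{S.1}$$

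Second, if $K$ is symmetric with zero diagonal and $\|K\|_{op}\le c$, then

$$\log\mathbb E_{P_0}\exp\big(\tfrac12\tilde s^\top K\tilde s\big)\le C\|K\|_F^2.\tag{S.2}$$

This is the exponential moment bound behind the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1).

## S.2 Mathematical details on the two models

### S.2.1 A constraint satisfied by all latent distributions

Fix $Q\in\mathcal Q_r$. By Carathéodory's theorem, we may assume that $U$ takes finitely many values. Let $a_i^0=F^{-1}(P(s_i=1))$. Let $V$ be the span of $a-a^0$ and the columns of $B$, so that $\dim V\le r+1$. For a set $S$ of species, define

$$\begin{aligned}
y^S(s)&=\mathbb E_Q[\eta\mid s_S]-a^0\in V,\\
\ell_i^S(s)&=F^{-1}\big(Q(s_i=1\mid s_{S\setminus i})\big)-a_i^0,\\
\mu_i^S(s)&=\operatorname{Var}_Q\big(2F(\eta_i)\mid s_{S\setminus i}\big).
\end{aligned}$$

The last two quantities depend neither on $s_i$ nor on whether $i\in S$.

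**Proposition 1 (Bracketing the conditional probabilities).** *For $i\in S$,*
$$y_i^S(s^{i,+})\ge\ell_i^S+\mu_i^S/4,\qquad y_i^S(s^{i,-})\le\ell_i^S-\mu_i^S/4.$$

*Proof.* The function $\psi(p)=pF^{-1}(p)$ satisfies $\psi''\ge2$. Indeed, for the logit link $\psi''=1/(p(1-p)^2)$. For the probit link, with $z=F^{-1}(p)$,

$$\psi''=\frac{2F'(z)+zF(z)}{F'(z)^2}\ge\frac1{F'(z)},$$

since $F'(z)+zF(z)=\int_{-\infty}^zF>0$.

Condition on $s_{S\setminus i}$, and let $p=F(\eta_i)$ and $q=\mathbb E_Qp$. Bayes' formula and Taylor's formula give

$$y_i^S(s^{i,+})+a_i^0=\frac{\mathbb E_Q\psi(p)}q\ge\frac{\psi(q)+\operatorname{Var}_Qp}{q}\ge F^{-1}(q)+\operatorname{Var}_Qp.$$

The second inequality follows by changing $(\eta,s)$ into $(-\eta,-s)$. ∎

### S.2.2 From random one-sided constraints to regression

The vector $\ell^S$ need not lie in $V$. Proposition 1 only says that it differs from a point of $V$ in directions given by the signs $s_i$. We now show that, when these signs are independent, this is as useful as exact membership on a random subset of the species. The exchange inequality in the proof is a form of the valuation property of support functions (Schneider, 2014). Its use is in the spirit of the sign symmetry argument of Wendel (1962).

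For a concave function $f$ with maximum $f^*$ attained at $t^*$, define $f^+(t)=f(\min(t,t^*))$ and $f^-(t)=f(\max(t,t^*))$. Both are concave, $f^+$ is nondecreasing, $f^-$ is nonincreasing, and $f^++f^--f^*=f$.

**Proposition 2 (Exchange).** *Let $(s_i)_{i\in I}$ be independent signs with $\mathbb P(s_i=1)\in[\theta,1-\theta]$. Let $s\mapsto y(s)\in V$ be any map, and let the $f_i$ be concave functions on $\mathbb R$ attaining their maxima. With $T$ a $\theta$-random subset of $I$,*
$$\theta\sum_{i\in I}\mathbb E\Big[f_i^+\big(y_i(s^{i,+})\big)+f_i^-\big(y_i(s^{i,-})\big)-f_i^*\Big]\le\mathbb E\sup_{y\in V}\sum_{i\in T}f_i(y_i).$$

*Proof.* Let $G$ be concave and bounded above on $V$. Viewing $f_i$ and $f_i^\pm$ as functions of $y\in V$ through $y_i$, we claim that

$$\sup(G+f_i^+)+\sup(G+f_i^-)\le\sup(G+f_i)+\sup(G+f_i^*).\tag{S.3}$$

Evaluate the two functions on the left at points $y$ and $y'$. If $y_i\le t_i^*$, then $f_i^+(y_i)=f_i(y_i)$, and $f_i^-\le f_i^*$ gives the bound. The case $y_i'\ge t_i^*$ is symmetric. Otherwise $y_i>t_i^*>y_i'$, and both $f$-terms equal $f_i^*$. Choose $z$ on the segment $[y,y']$ with $z_i=t_i^*$. Concavity gives $G(y)+G(y')\le G(z)+G(y+y'-z)$. Since $f_i(z_i)=f_i^*$, (S.3) follows.

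Now generate $s$ as follows. Draw a $2\theta$-random subset $T'$ of $I$. Use fair signs on $T'$, and suitably biased independent signs elsewhere. Then

$$\theta\sum_{i\in I}\mathbb E\big[f_i^+(y_i(s^{i,+}))+f_i^-(y_i(s^{i,-}))\big]=\mathbb E\sum_{i\in T'}f_i^{s_i}(y_i(s))\le\mathbb E\sup_{y\in V}\sum_{i\in T'}f_i^{s_i}(y_i).$$

Given $T'$, replace the fair choice between $f_i^+$ and $f_i^-$ by a fair choice between $f_i$ and $f_i^*$, one index at a time. By (S.3), with $G$ the sum of the other terms, the expected supremum does not decrease. The indices that receive $f_i$ form a $\theta$-random subset $T$. The others contribute $\theta\sum_{i\in I}f_i^*$ in expectation. ∎

### S.2.3 Independent signs inside the ELGRIN distribution

Species are not independent under $P$. The next result supplies the independence needed by Proposition 2. Its proof adapts Dobrushin's induction for partition functions at small negative activities (see Scott and Sokal, 2005).

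**Proposition 3 (Mixture representation).** *Let $\epsilon=e^{-4(H+1)}/3$ and $\theta=\epsilon/(1+\epsilon)$. Any distribution of the form (1) with $|h_i|+\sum_j|J_{ij}|\le H+1$ for all $i$ is a mixture of product distributions whose presence probabilities lie in $[\theta,1-\theta]$.*

*Proof.* The operation that flips each sign independently with probability $\theta$ is invertible on signed measures and preserves total mass. The preimage of $P$ gives to $x\in\{-1,1\}^N$ a positive multiple of $\sum_sP(s)(-\epsilon)^{d(s,x)}$, where $d$ is the Hamming distance. It suffices to prove that this sum is positive.

Fix $x$. For a set $I$ of species, let

$$Z_I(h)=\sum_{s\in\{-1,1\}^I}(-\epsilon)^{d(s,x_I)}\exp\big(h_I^\top s+\tfrac12s^\top J_{II}s\big).$$

We show by induction on $|I|$ that $Z_I(h)>0$ and $|\partial\log Z_I/\partial h_i|\le2$ for all $i\in I$, whenever $|h_j|+\sum_{k\in I}|J_{jk}|\le H+1$ for all $j\in I$. We have $Z_\emptyset=1$. For $i\in I$,

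$$Z_I(h)=e^{h_ix_i}Z_{I\setminus i}(h+x_iJ_i)-\epsilon\,e^{-h_ix_i}Z_{I\setminus i}(h-x_iJ_i)=:Z'-Z''.$$

The induction hypothesis applies to $I\setminus i$ along the whole segment $h+tJ_i$, $|t|\le1$. Thus $Z',Z''>0$ and

$$Z''/Z'\le\epsilon\exp\Big(2|h_i|+4\sum_{j\in I}|J_{ij}|\Big)\le\tfrac13.$$

Hence $Z_I>0$ and $|\partial\log Z_I/\partial h_i|=(Z'+Z'')/(Z'-Z'')\le2$. ∎

From now on, $\theta$ has this value. Proposition 3 applies to $P$, so that $P(s_i=1)\in[\theta,1-\theta]$ and $|a_i^0|\le C$. It also applies to the conditional distribution of $s_{R^c}$ given $s_R$, for any set $R$.

## S.3 The upper bound in Theorem 1

### S.3.1 A regression bound

Let $\Psi(t)=t^2$ for $|t|\le1$ and $\Psi(t)=2|t|-1$ otherwise. Let $\bar\pi_i$ be the multilinear polynomial that agrees with $\pi_i$ on $\{-1,1\}^N$. It does not involve coordinate $i$.

**Proposition 4 (Regression of the local fields).** *Fix sets $R,T$ of species, and numbers $g_i$ bounded in modulus by a constant depending only on $H$. Let $\xi_j=2s_j\mathbf 1\{j\in R\}$ and*
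$$w_i=g_i\big(\bar\pi_i(\xi)-\mathbb E_P\bar\pi_i(\xi)\big),\qquad\Phi=\sup_{y\in V}\sum_{i\in T}\big[w_iy_i-\Psi(y_i)\big].$$
*If $\kappa_0$ is small enough, then $\max_i|w_i|\le1/8$ and $\mathbb E_P\Phi\le C\Lambda_r$.*

*Proof.* **Step 1: the multilinear extension.** Let $e_i(\xi)=\bar\pi_i(\xi)-\tanh(h_i+(J\xi)_i)$. Since $|\tanh z|\le2$ for $|\operatorname{Im}z|\le1$, the Taylor coefficients of $\tanh$ at $h_i$ are at most $2$ in modulus.

Expand each power $(J\xi)_i^k$ over tuples $(j_1,\dots,j_k)$. The polynomial $\bar\pi_i$ is obtained by reducing the exponents in $\xi_{j_1}\cdots\xi_{j_k}$ modulo $2$. Hence only tuples with a repeated index contribute to $e_i$. Those with $j_1=j$ have total weight

$$\sum|J_{ij_1}\cdots J_{ij_k}|\le\binom k2|J_{ij}|\,\|J_i\|\,\kappa^{k-2}.$$

To see this, choose two equal positions, bound the factor at the later one by $\|J_i\|$, and sum freely over the remaining positions other than the first. Therefore, on $[-2,2]^N$,

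$$\Big|\frac{\partial e_i}{\partial\xi_j}\Big|\le\sum_{k\ge2}2^{k+1}k\binom k2|J_{ij}|\,\|J_i\|\,\kappa^{k-2}\le C|J_{ij}|\,\|J_i\|.\tag{S.4}$$

In particular, $\bar\pi_i$ varies by at most $C\kappa$ on this cube. This gives $|w_i|\le1/8$ for small $\kappa_0$.

**Step 2: splitting $w$.** Let $\tau=\sqrt{\Lambda_r/r}\le\kappa$. Write $J=J^{top}+J^{rest}$, where $J^{top}$ retains the $r$ eigenvalues of largest modulus. Then $\|J^{top}\|_F^2=\Lambda_r$ and $\|J^{rest}\|_{op}\le\tau$.

Call $i$ a hub if $\|J_i\|>\tau$. Since $\Delta_r\le r\tau^2$, there are fewer than $r$ hubs, and their squared row norms sum to at most $\Lambda_r$. Define

$$v_i=\tanh\big(h_i+(J^{top}\mathbb E_P\xi)_i+(J^{rest}\xi)_i\big)+e_i(\xi)\,\mathbf 1\{i\text{ is not a hub}\},$$

and set $w_i''=g_i(v_i-\mathbb E_Pv_i)$ and $w'=w-w''$. As $\tanh$ is $1$-Lipschitz, (S.1) and (S.4) give

$$\mathbb E_P\|w'\|^2\le C\,\mathbb E_P\|J^{top}(\xi-\mathbb E_P\xi)\|^2+C\sum_{i\text{ hub}}\operatorname{Var}_Pe_i\le C\Lambda_r.\tag{S.5}$$

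For $j\notin R$ we have $\partial_jv_i=0$. For $j\in R$, Taylor's formula and (S.4) give

$$\partial_jv_i=2d_i(s)J^{rest}_{ij}+O\big((J^{rest}_{ij})^2+\tau|J_{ij}|\big),$$

where $d_i(s)\in[0,1]$ is the derivative of $\tanh$ at the current argument and does not depend on $j$. The symmetric matrix $((J^{rest}_{ij})^2)$ has row sums at most $\tau^2$, and hence operator norm at most $\tau^2$. It follows that, for every $y\in\mathbb R^N$,

$$\max_s|\nabla(y^\top w'')|\le C\tau\|y\|.\tag{S.6}$$

**Step 3: a net argument.** We restrict all vectors to $T$, and write $V_T$ for the restriction of $V$. For $x>0$, the set

$$\mathcal K=\Big\{y\in V_T:\sum_i\Psi(y_i)\le x\Big\}$$

is a symmetric convex body in dimension at most $r+1$. The usual volume argument provides $\mathcal N\subset\mathcal K$ with $|\mathcal N|\le5^{r+1}$ and $\mathcal K\subset\mathcal N+\frac12\mathcal K$. Thus $\sup_{\mathcal K}w^\top y\le2\max_{\mathcal N}w^\top y$.

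For $y\in\mathcal N$, let $y_i^\circ=y_i\mathbf 1\{|y_i|\le1\}$. Then $\|y^\circ\|^2\le x$ and $\|y-y^\circ\|_1\le x$, so that

$$w^\top y\le x/8+\|w'\|\sqrt x+(y^\circ)^\top w''.$$

Suppose that $\|w'\|^2\le x/64$, and that $(y^\circ)^\top w''\le x/8$ for all $y\in\mathcal N$. Then $w^\top y\le3x/4$ on $\mathcal K$. The concave function defining $\Phi$ is zero at the origin and negative on the boundary of $\mathcal K$, so it is negative outside $\mathcal K$. Hence $\Phi<x$. By (S.1) and (S.6),

$$P(\Phi\ge x)\le P(64\|w'\|^2>x)+\min\big(1,\;2\cdot5^{r+1}e^{-cx/\tau^2}\big).$$

Integrating over $x$ and using (S.5), we obtain $\mathbb E_P\Phi\le C\Lambda_r+Cr\tau^2\le C\Lambda_r$. ∎

### S.3.2 Proof of Theorem 1(a)

**Step 1: interpolation.** Let $s\sim P$ and $s'\sim P_0$ be independent. For $u\in[0,1]$, label the species independently as *kept*, *redrawn* or *erased*, with probabilities $1-u$, $u/2$ and $u/2$. Let $S$ be the set of species that are not erased. Set $\hat s_i=s_i$ if $i$ is kept, and $\hat s_i=s_i'$ if it is redrawn. Define

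$$\Gamma(u)=\mathbb E\log\frac{Q(\hat s_S)}{P_0(\hat s_S)},$$

where $Q$ and $P_0$ stand for their marginals on $S$. Then $\Gamma(0)$ is the gain of $Q$. Also $\Gamma(1)\le0$, being minus an average of divergences. It thus suffices to prove that $-\Gamma'(u)\le C\Lambda_r$.

Write $\ell_i=\ell_i^S(\hat s)$. Adding species $i$ in state $\pm1$ to $S\setminus i$ changes the logarithm by

$$\lambda_i(\pm1)=\log\frac{F(\pm(a_i^0+\ell_i))}{F(\pm a_i^0)}.$$

Differentiating the label probabilities one species at a time gives

$$-\Gamma'(u)=\sum_i\mathbb E\big[\lambda_i(s_i)-\tfrac12\lambda_i(s_i')\big].$$

We expand $\lambda_i$ around $\ell_i=0$:

$$\lambda_i(\pm1)=\gamma_i(\pm1-m_i)\ell_i-E_i^\pm(\ell_i),\qquad\gamma_i=\frac{2F'(a_i^0)}{1-m_i^2}\le C.$$

For both links, $(\log F)''$ is continuous and negative. The remainders $E_i^\pm$ are therefore convex, vanish to first order at $0$, and have second derivative at least $c$ on $[-1,1]$. Hence $E_i^\pm\ge c\Psi$.

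We now average over $s_i$ and $s_i'$, on which $\ell_i$ does not depend. The coefficient of $-E_i^\pm$ becomes

$$\frac{1\pm\pi_i}2-\frac{1\pm m_i}4\ge\frac\theta2-\kappa\ge\frac\theta4,$$

provided that $\kappa_0\le\theta/4$. So, for some $c_1>0$ depending only on $H$,

$$-\Gamma'(u)\le\sum_i\mathbb E\big[\gamma_i(\pi_i(s)-m_i)\ell_i-c_1\Psi(\ell_i)\big].\tag{S.7}$$

**Step 2: decoupling.** We use a random partition, as in the classical decoupling of quadratic forms (Rudelson and Vershynin, 2013). Let $R$ be an independent $\frac12$-random set of species. For each value of $R$, define $w$ as in Proposition 4, with $g_i=\gamma_i/c_1$.

Given $s$, the $\xi_j$ are independent with means $s_j$. By multilinearity, the average of $w_i$ over $R$ is therefore $g_i(\pi_i(s)-m_i)$. The right side of (S.7) thus equals $c_1\sum_i\mathbb E[w_i\ell_i-\Psi(\ell_i)]$.

The $i$th summand depends neither on the label of $i$ nor on whether $i\in R$. With $I=S\setminus R$ and $\nu=\mathbb P(i\in I)=(1-u/2)/2\ge1/4$, we obtain

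$$-\Gamma'(u)\le\frac{c_1}\nu\,\mathbb E\sum_{i\in I}f_i(\ell_i),\qquad f_i(t)=w_it-\Psi(t).\tag{S.8}$$

**Step 3: exchange.** Condition on $R$, the labels, $s_R$ and $s_R'$. This fixes $I$, $w$ and $\hat s_{S\cap R}$. By Proposition 3, the distribution of $\hat s_I$ is then a mixture of product distributions with probabilities in $[\theta,1-\theta]$.

We apply Proposition 2 to each component, with the map $\hat s_I\mapsto y^S(\hat s)$. By Proposition 1 and the monotonicity of $f_i^\pm$, the bracket in Proposition 2 is at least

$$f_i^+(\ell_i)+f_i^-(\ell_i)-f_i^*=f_i(\ell_i).$$

Removing the conditioning gives

$$\mathbb E\sum_{i\in I}f_i(\ell_i)\le\frac1\theta\,\mathbb E\sup_{y\in V}\sum_{i\in T}\big[w_iy_i-\Psi(y_i)\big],$$

where $T$ is a $\theta$-random subset of $I$. The pair $(R,T)$ is independent of $s$, so Proposition 4 bounds the right side by $C\Lambda_r$. With (S.8), this proves

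$$G_r\le C\Lambda_r.$$

Part (a) follows from the estimate $D(P\|P_0)\asymp\|J\|_F^2$, proved in Section S.4.3. ∎

## S.4 The constructions in Theorem 1

In this section the link is the logit. Let $\Omega$ be the covariance matrix of $P$. By Proposition 3 and (S.1), its eigenvalues lie in $[c,C]$.

For $K$ symmetric with zero diagonal, let $Q_K\propto P_0\exp(\frac12\tilde s^\top K\tilde s)$. If $\|K\|_{op}\le c$, then (S.2) gives

$$\mathbb E_P\log(Q_K/P_0)\ge\tfrac12\langle K,\Omega\rangle-C\|K\|_F^2.\tag{S.9}$$

If $K$ is the off-diagonal part of $BB^\top$, where $B$ has at most $r$ columns, then $Q_K\in\mathcal Q_r$. This is the classical Gaussian representation. Indeed, for some vector $b$ and a standard Gaussian vector $\zeta$,

$$Q_K(s)\propto e^{b^\top s+\|B^\top s\|^2/2}=\mathbb E\,e^{(b+B\zeta)^\top s},$$

which is a mixture of the form (2) with $\eta=2(b+B\zeta)$ and a reweighted distribution of $\zeta$.

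### S.4.1 Covariates that follow the most connected species

Let $z_i=(Js)_i$. Since $\pi_i$ is a function of $z_i$ with slope at least $c$,

$$\sum_jJ_{ij}\Omega_{ij}=\operatorname{Cov}_P(\pi_i,z_i)\ge c\operatorname{Var}_Pz_i\ge c\|J_i\|^2.$$

By Cauchy–Schwarz, $\sum_{j\ne i}\Omega_{ij}^2\ge c\|J_i\|^2$. Averaging over a $\frac12$-random subset of the $r$ species with the largest row norms, we find a set $Z$ with $|Z|\le r$ and

$$\sum_{i\in Z,\,j\notin Z}\Omega_{ij}^2\ge c\Delta_r.$$

Let $K_{ij}=\alpha\Omega_{ij}$ when exactly one of $i,j$ lies in $Z$, and $K_{ij}=0$ otherwise. Then $\|K\|_{op}\le C\alpha$. For a small constant $\alpha>0$, the right side of (S.9) is at least $c\Delta_r$.

Let $B$ have columns indexed by $Z$. For $i\in Z$, let its $i$th row be $n$ times the $i$th unit vector. For $j\notin Z$, let its $j$th row be $(K_{ij})_{i\in Z}/n$. The off-diagonal part of $BB^\top$ tends to $K$ as $n\to\infty$. By continuity,

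$$G_r\ge c\Delta_r.\tag{S.10}$$

### S.4.2 Covariates that follow the leading eigenvectors

Let $J^+$ retain the (at most) $r$ largest positive eigenvalues of $J$, so that $\langle J^+,J\rangle=\|J^+\|_F^2=\Lambda_r^+$. Let $b_i=\mathbb E_P(1-\pi_i^2)\in[c,1]$. We take for $K$ the off-diagonal part of $(\alpha J^+_{ij}/(b_ib_j))$. This last matrix is positive semidefinite of rank at most $r$, so $Q_K\in\mathcal Q_r$.

For $i\ne j$, conditioning on $s_{-i}$ and then on $s_{-j}$ gives

$$\Omega_{ij}=\operatorname{Cov}_P(\pi_i,s_j)=\operatorname{Cov}_P(\pi_i,\pi_j)+\mathbb E_P\big[(1-\pi_j^2)\,\partial_j\pi_i\big].$$

Moreover, $\partial_j\pi_i=J_{ij}(1-\pi_i^2)+O(J_{ij}^2)$. By (S.1), the variances of $\pi_i$ and $\pi_i^2$ are at most $C\|J_i\|^2$. Thus

$$\Omega_{ij}=\operatorname{Cov}_P(\pi_i,\pi_j)+b_ib_jJ_{ij}+O\big(J_{ij}^2+|J_{ij}|\,\|J_i\|\,\|J_j\|\big).$$

We sum this against $K$. Two positive semidefinite matrices have a nonnegative inner product, so the first term costs at most its omitted diagonal. For the error term, we use $|J^+_{ij}|\le(J^+_{ii}J^+_{jj})^{1/2}$ and the inequality of arithmetic and geometric means. We obtain

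$$\frac1\alpha\langle K,\Omega\rangle\ge\Lambda_r^+-C\sum_iJ^+_{ii}\|J_i\|^2\ge\Lambda_r^+-C\Delta_r.$$

The last step holds because $0\le J^+_{ii}\le1$ and $\sum_iJ^+_{ii}\le r$.

We also have $\|K\|_{op}\le C\alpha$ and $\|K\|_F^2\le C\alpha^2\Lambda_r^+$. For a small constant $\alpha$, (S.9) then gives $G_r\ge c\Lambda_r^+-C\Delta_r$. Together with (S.10), this proves

$$G_r\ge c(\Lambda_r^++\Delta_r).$$

### S.4.3 Size of the signal

By (S.10) with $r=N$, we have $D(P\|P_0)\ge G_N\ge c\|J\|_F^2$. Conversely, let $\mathrm I$ denote mutual information. The chain rule and the bound $D\le\chi^2$ give

$$D(P\|P_0)=\sum_i\mathrm I(s_i;s_{<i})\le\sum_i\mathrm I(s_i;s_{-i})\le\sum_i\frac{\operatorname{Var}_P\pi_i}{1-m_i^2}\le C\|J\|_F^2.$$

This completes the proof of Theorem 1. ∎

## S.5 Proof of Theorem 2

Only the upper bound remains, and we allow either link. Let $\Theta=\Lambda_r^++\Delta_r$, and now set $\tau=\sqrt{\Theta/r}$. We write $\mathbb E_0$ for expectation under $P_0$. The notation $O_N$ allows constants depending on $N$ and $H$, while $c$ and $C$ still depend only on $H$.

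**Step 1: expansion of the gain.** We have $m_i=\tanh(h_i+(Jm)_i)+O(\kappa^2)$, and therefore

$$P/P_0=1+\tfrac12\tilde s^\top J\tilde s+O_N(\kappa^2).$$

It suffices to consider $Q\in\mathcal Q_r$ with positive gain. Then $D(P\|Q)\le D(P\|P_0)=O_N(\kappa^2)$. By Pinsker's inequality, $\varphi:=Q/P_0-1=O_N(\kappa)$.

Let $\delta^2=\mathbb E_0\varphi^2>0$. Let $M$ have zero diagonal and off-diagonal entries $M_{ij}=\mathbb E_0[\varphi\tilde s_i\tilde s_j]$. Expanding the logarithm gives

$$\mathbb E_P\log(Q/P_0)=\tfrac12\langle J,M\rangle-\tfrac12\delta^2+O_N(\kappa^3).\tag{S.11}$$

**Step 2: conditioning on half of the species.** Let $s\sim P_0$, and let $S$ be an independent $\frac12$-random set. For distinct $i,j\notin S$, define $M_{ij}^S=\mathbb E_0[\varphi\tilde s_i\tilde s_j\mid s_S]$, and set all other entries to zero. Then $\mathbb EM^S=M/4$.

Expand $\varphi$ in the orthonormal basis $\prod_{i\in Y}\tilde s_i/\sqrt{1-m_i^2}$, indexed by sets $Y$ of species, with coefficients $\hat\varphi_Y$. For small $\kappa_1$, we have $|\ell_i^S|\le C\,|\mathbb E_0[\varphi\tilde s_i\mid s_{S\setminus i}]|$. Parseval's identity gives

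$$\begin{aligned}
\mathbb E\|M^S\|_F^2&\le\sum_Y|Y|(|Y|-1)2^{-|Y|}\hat\varphi_Y^2\le\delta^2,\\
\mathbb E\sum_{i\in S}(\ell_i^S)^2&\le C\sum_Y|Y|\,2^{-|Y|}\hat\varphi_Y^2\le C\delta^2.
\end{aligned}\tag{S.12}$$

Let $\Sigma^S$ be the covariance matrix of $(2F(\eta_i))_{i\notin S}$ under $Q$ given $s_S$. It is positive semidefinite, with diagonal entries $\mu_i^S$. Since species are independent given $\eta$, its off-diagonal entries are

$$\Sigma^S_{ij}=\operatorname{Cov}_Q(s_i,s_j\mid s_S)=M_{ij}^S+O_N(\kappa^2).\tag{S.13}$$

**Step 3: the diagonal is small for most species.** Let $t=\delta/\sqrt r$. We claim that

$$\mathbb E\sum_{i=1}^N\min(\mu_i^S,t)\le Crt.\tag{S.14}$$

Let the $\omega_i$ be independent and uniform on $\{-t,t\}$. Given $S$ and $\omega$, we apply Proposition 2 with $I=S$, the map $y^S$, and $f_i(x)=2\omega_ix-x^2$. Its right side is the expected squared norm of the projection of $\omega_T$ on $V_T$. Averaged over $\omega$, this is at most $(r+1)t^2$.

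Let $n_i=\min(\mu_i^S/4,t)$. By Proposition 1, the bracket on the left side is at least

$$t^2-\big(|\omega_i-\ell_i^S|-n_i\big)_+^2\ \ge\ t^2-\big(\omega_i(1-n_i/t)-\ell_i^S\big)^2.$$

The average of the last expression over $\omega_i$ is $t^2-(t-n_i)^2-(\ell_i^S)^2\ge tn_i-(\ell_i^S)^2$. Using (S.12) and $\delta^2=rt^2$, we get $\mathbb E\sum_{i\in S}n_i\le Crt$. As $\mu_i^S$ is independent of the event $i\in S$, (S.14) follows.

**Step 4: discarding the negative eigenvalues.** With $J^+$ as in Section S.4.2, the matrix $K=J^++\tau\,\mathrm{Id}-J$ is positive semidefinite. Its rows satisfy $\|K_i\|\le\tau+\|J_i\|$, because $J-J^+$ is the product of $J$ and an orthogonal projection. Let

$$Z=\{i:\|J_i\|>\tau\ \text{ or }\ \mu_i^S>t\}.$$

Fewer than $r$ species meet the first condition, since $\Delta_r\le r\tau^2$. By (S.14), at most $Cr$ meet the second on average. Therefore $\mathbb E\sum_{i\in Z}\|K_i\|^2\le C\Theta$.

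On the complement of $S\cup Z$, the principal submatrices of $K$ and $\Sigma^S$ have a nonnegative inner product, and $K_{ii}\le2\tau$ there. We use (S.13) for these entries, and Cauchy–Schwarz for the entries with an index in $Z$:

$$-\langle K,M^S\rangle\le2\tau\sum_i\min(\mu_i^S,t)+2\Big(\sum_{i\in Z}\|K_i\|^2\Big)^{1/2}\|M^S\|_F+O_N(\kappa^3).$$

Since $M^S$ has zero diagonal, $\langle J,M^S\rangle=\langle J^+,M^S\rangle-\langle K,M^S\rangle$. We take expectations and use (S.12), (S.14) and $\tau rt=\sqrt\Theta\,\delta$. This gives

$$\langle J,M\rangle\le C\sqrt\Theta\,\delta+O_N(\kappa^3).$$

Inserting this in (S.11) and maximising over $\delta$ yields $G_r\le C\Theta+O_N(\kappa^3)$. Finally $\Theta\ge\Delta_1\ge\kappa^2/N$, so the remainder is at most $\Theta$ when $\kappa\le\kappa_1(H,N)$. Dividing by $D(P\|P_0)\asymp\|J\|_F^2$ completes the proof. ∎
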